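# Learning Mixtures of Gaussians without Separation from a Maximum-a-posteriori Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a learner gains from a "maximum-a-posteriori" oracle, which labels a sample from a Gaussian mixture with its most probable component. Mahalanabis introduced this oracle and used it to learn well-separated spherical Gaussians. We show that it allows a mixture of $k$ arbitrary Gaussians in $\mathbb R^d$ to be learned in total variation with no separation, using polynomially many oracle calls and quasi-polynomial time. The only assumption is that the oracle is right on an inverse polynomial fraction of each component. Without the oracle, statistical query algorithms need $d^{\Omega(k)}$ resources for this task.

We also prove two limits. Statistical query algorithms need quasi-polynomial resources even with the oracle. The parameters, unlike the density, cannot be recovered from polynomially many samples at separation $o(\sqrt{\ln k})$. We match the second limit with a polynomial-time algorithm for arbitrary covariances.

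## 1 Introduction

An expert who names the most probable source of a data point is a natural form of side information for learning a mixture. [Mahalanabis 11] modelled such an expert as an oracle and used it to learn spherical Gaussians at separation about $\sqrt{\ln(dk/\varepsilon)}$. The purpose was to exhibit an advantage over unsupervised learning at as small a separation as possible. Arbitrary covariances and noisy oracles were left open.

Unsupervised learning has since caught up with that result. For balanced spherical mixtures, separation $\Theta(\sqrt{\ln k})$ is necessary and sufficient for recovering the parameters from polynomially many samples [Regev 17], and slightly more suffices in polynomial time [Liu 22]. Polynomial-time density estimators are also known for classes of mixtures with a common spherical covariance [Diakonikolas 25, Tuan 26].

Arbitrary covariances remain hard. The known algorithms are polynomial only for fixed $k$ [Moitra 10, Bakshi 22]. There is a statistical query lower bound of $d^{\Omega(k)}$ [Diakonikolas 17a], as well as hardness based on lattice problems [Bruna 21]. Other algorithms assume bounded condition numbers [Chen 24, PSD 26], or separation together with equal means or equal covariances [Anderson 24].

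When the components barely overlap, the oracle's labels are almost the true ones, and robust estimation applies. The difficult case is heavy overlap, where the oracle is usually wrong. The points labelled $i$ may then fill only a thin piece of the tail of component $i$, and most of them may come from other components. To our knowledge, no earlier algorithm for arbitrary covariances benefits from the oracle in this case.

We show that such labels still give a lower bound on the covariance of each component, which is tight up to a polynomial factor in volume. This is enough for density estimation. We cut each component into Gaussian slices whose shape is roughly known, locate the slices from unlabeled data, and fit the density by convex optimization.

Several of our tools come from earlier work. We locate slices with a variant of the difference-of-pairs filter of [Diakonikolas 22]. Fitting squared Hermite expansions around reference Gaussians appears in [PSD 26] for well-conditioned mixtures (see also [Rudi 21]), and our greedy fit follows [Li 99]. The lower bounds use the hidden-direction method of [Diakonikolas 17a] and the pigeonhole argument of [Regev 17]. What is new in them is the construction of mixtures whose oracle returns every label and yet reveals nothing useful.

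Section 2 gives the model and the results. Section 3 contains the proofs, and Section 4 lists open questions.

## 2 Summary of Contributions

### 2.1 Learning with Maximum-a-posteriori Oracle

Let $N_{u,\Sigma}$ denote both the Gaussian measure and its density. The unknown mixture is $\mu=\sum_{i=1}^k a_i$, where $a_i=w_iN_i$, $N_i=N_{u_i,\Sigma_i}$, and the $\Sigma_i$ are arbitrary positive definite matrices. The learner knows $k$ and draws independent samples from $\mu$. For any sample $x$ it may ask for
$$\mathrm{MAP}(x)=\operatorname*{argmax}_i a_i(x),$$
with ties going to the smallest index. We call $A_i=\{x:\mathrm{MAP}(x)=i\}$ the *cell* of component $i$.

Component $i$ is **$\alpha$-visible** if $N_i(A_i)\ge\alpha$, that is, if the oracle labels its samples correctly with probability at least $\alpha$. The mixture is $\alpha$-visible if all its components are.

Visibility is much weaker than separation. The condition in [Mahalanabis 11] forces $\alpha$ to be close to 1, whereas we allow $\alpha=1/\mathrm{poly}(k)$. Every mixture satisfies
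$$\sum_i w_iN_i(A_i)=\int\max_i a_i\ge 1/k,$$
so visibility $1/k$ always holds on average. Some such assumption is needed (Remark 15).

### 2.2 Mixture of Gaussians

Our main result is the following. TV denotes total variation distance.

**Theorem 1.** *(Proved as Theorem 13, Section 3.2) Let $0<\alpha\le1$, $0<\varepsilon<\frac1{10}$ and $L=\ln\frac{k}{\alpha\varepsilon}$. There is an algorithm that makes $d^2\,\mathrm{poly}(k/\alpha\varepsilon)$ calls to MAP, uses $(d+1)^{O(L\ln(1/\varepsilon))}$ samples and time, and outputs an explicit density $f$. For every $\alpha$-visible mixture $\mu$ of $k$ Gaussians in $\mathbb R^d$, with probability at least $0.9$,*
$$\mathrm{TV}(\mu,f)\le\varepsilon .$$

There is no condition on the means, covariances or weights beyond visibility. For constant $\varepsilon$ and $\alpha=1/\mathrm{poly}(k)$, the time is $(d+1)^{O(\ln k)}$. The instances behind the unsupervised $d^{\Omega(k)}$ bound are visible, so the oracle lowers the exponent from $k$ to $\ln k$. The output is a mixture of Gaussians multiplied by squared polynomials.

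Next we give evidence that polynomial time is impossible. A *statistical query* of tolerance $\tau$ is a function $g$ with values in $[-1,1]$. It is answered by any number within $\tau$ of $\mathrm E_{x\sim\mu}\,g(x,\mathrm{MAP}(x))$.

**Theorem 2.** *There is a constant $C$ with the following property. Let $d\ge C$, let $2\le r\le\ln d$ be an integer, and let $k=1/\alpha=1/\varepsilon=\lceil(\ln d)^{Cr}\rceil$. No learner that makes at most $d^{r/8}$ statistical queries of tolerance $d^{-r/8}$ can learn every $\alpha$-visible mixture of at most $k$ Gaussians in $\mathbb R^d$ to TV distance $\varepsilon$ with probability $2/3$.*

For example, when $k=1/\alpha=1/\varepsilon=d$, the upper bound is $d^{O(\ln^2d)}$ and the lower bound is $d^{\Omega(\ln d/\ln\ln d)}$.

Theorem 1 cannot be strengthened to recover the parameters. This holds even for unit covariances and a learner who knows the whole function MAP.

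**Theorem 3.** *For every $C$ there is $c>0$ such that, for infinitely many $k$, there are two mixtures of $k$ Gaussians with covariance $I$ in dimension $O(\ln k)$ with these properties:*

1. *Both are $k^{-2}$-visible, and all weights are at least $k^{-2}$.*
2. *They have the same function MAP.*
3. *Their $2k$ means are at pairwise distance at least $c\sqrt{\ln k}$.*
4. *Their TV distance is at most $k^{-C}$.*

Thus the oracle does not lower the order of the separation threshold of [Regev 17]. At that threshold it gives polynomial time for arbitrary covariances.

**Theorem 4.** *There is a constant $c_0>0$ with the following property. Suppose that $w_i\ge w$ and $\int\min(N_i,N_j)\le c_0w^2$ for all $i\ne j$. Then $(d^2/w)\,\mathrm{polylog}(d/w)$ calls to MAP and $\mathrm{poly}(d,1/w,1/\varepsilon)$ time suffice to find, with probability at least $0.9$, estimates with $|\hat w_i-w_i|\le\varepsilon w_i$ and $\mathrm{TV}(\hat N_i,N_i)\le\varepsilon$ for all $i$.*

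For spherical Gaussians, separation $C\sqrt{\ln(2/w)}\max\{\sigma_i,\sigma_j\}$ implies this condition.

Table 1: Comparison with earlier work (separations are shown for weights of order $1/k$)

| | Covariances | Assumption | Oracle | Output | Time |
|---|---|---|---|---|---|
| [Mahalanabis 11] | spherical | separation $\sqrt{\ln(dk/\varepsilon)}$ | yes | parameters | polynomial |
| [Liu 22] | identity | separation $(\ln k)^{1/2+c}$ | no | parameters | polynomial |
| [Chen 24] | well-conditioned | bounded parameters | no | density | $d^{\mathrm{poly}(k/\varepsilon)}$ |
| [Moitra 10, Bakshi 22] | arbitrary | none | no | density | polynomial for fixed $k$ |
| Theorem 1 | arbitrary | visibility | yes | density | quasi-polynomial |
| Theorem 4 | arbitrary | overlap $c/k^2$ | yes | parameters | polynomial |

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\gamma$ for the standard Gaussian, $\|p\|_{N,s}$ for the $L^s(N)$ norm, and $\|p\|_N=\|p\|_{N,2}$. Time counts operations on real numbers, and an eigendecomposition is charged polynomial time.

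**Fact 5.** *(Hypercontractivity, see [O'Donnell 14]) If $N$ is Gaussian, $p$ is a polynomial of degree at most $t$, and $s\ge2$, then $\|p\|_{N,s}\le(s-1)^{t/2}\|p\|_N$.*

**Fact 6.** *(Robust mean estimation [Diakonikolas 17b, Steinhardt 18]) There are a constant $0<\eta_0<1/2$ and a polynomial-time algorithm RobustMean that takes a finitely supported distribution and a number $\sigma^2$. Suppose that, conditioned on some event of probability at least $1-\eta_0$, we have $\mathrm E\,(v\cdot(x-m))^2\le\sigma^2$ for all unit vectors $v$. Then the output is within $C\sigma$ of $m$.*

The references treat unweighted lists. Weights are handled by rounding them down and repeating points.

For a positive definite matrix $M$, let $F(M)=\operatorname{tr}M-d-\ln\det M$. The first lemma describes the information we take from the oracle.

**Lemma 7.** *Let $L\ge1$, and let $\nu$ be a probability density with $\nu\le e^LN_{u,\Sigma}$. Let $\hat\Sigma$ be the average of $\frac12(x-x')(x-x')^T$ over $n\ge d^2e^{CL}$ independent pairs of samples from $\nu$. With probability at least $1-e^{-L}/100$, the matrix $\hat\Sigma$ is positive definite and*
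$$F(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})\le3L .$$

**Proof:** Choose coordinates in which $N_{u,\Sigma}=\gamma$. Let $G$ be the Gaussian with the same mean and the same covariance $M$ as $\nu$. Since $\ln(G/\gamma)$ is quadratic, it has the same expectation under $\nu$ and $G$. Hence
$$L\ge KL(\nu\|\gamma)=KL(\nu\|G)+KL(G\|\gamma)\ge F(M)/2 .$$
It follows that $M\succeq e^{-2L-1}I$. Also $\|M-I\|_F\le CL$, because $\lambda-1-\ln\lambda\ge c\min\{(\lambda-1)^2,|\lambda-1|\}$.

Within Frobenius distance $e^{-2L-2}$ of $M$, the gradient $\nabla F(X)=X^{-1}(X-I)$ therefore has Frobenius norm at most $e^{CL}$. On the other hand,
$$\mathrm E\|\hat\Sigma-M\|_F^2\le 4\,\mathrm E_\nu\|x\|^4/n\le12e^Ld^2/n .$$
By Markov's inequality, with the stated probability $\hat\Sigma$ lies in that neighbourhood and $F(\hat\Sigma)\le F(M)+1\le3L$. ■

A component may still be wider than $\hat\Sigma$ by a factor $e^{\Theta(L)}$, in directions we do not know. We deal with this by cutting it into pieces.

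**Definition 8.** Let $\Lambda\ge1$. A Gaussian $N_{m,S}$ is a *$\Lambda$-slice* of $\mu$ if
$$\mu\ge e^{-\Lambda}N_{m,S},\qquad S\preceq\tfrac32I,\qquad \operatorname{tr}\big((S-I)^2S^{-1}\big)\le\Lambda .\tag{1}$$

**Lemma 9.** *Suppose that $L\ge 1$, $\mu\ge e^{-4L}N_{u,\Sigma}$ and $F(\Sigma^{-1})\le3L$. There are a matrix $S$ and a random vector $m$ such that $N_{u,\Sigma}=\mathrm E_m\,N_{m,S}$, and $N_{m,S}$ is a $CL$-slice of $\mu$ with probability at least $1-e^{-4L}$.*

**Proof:** Rotate so that $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$, and let $W=\{l:s_l>3/2\}$. The function $1/s-1+\ln s$ is at least $c(s-1)^2/s$ for $s\le3/2$, and at least $c(1+\ln s)$ for $s>3/2$. Therefore
$$\sum_{l\notin W}\frac{(s_l-1)^2}{s_l}+|W|+\sum_{l\in W}\ln s_l\le CL .$$

Obtain $S$ from $\Sigma$ by replacing $s_l$ with 1 for each $l\in W$. Then $S$ meets the last two conditions in (1). Let $m\sim N_{u,\Sigma-S}$, so that $N_{u,\Sigma}=\mathrm E_m\,N_{m,S}$. Maximizing in each coordinate gives
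$$\sup_x\ln\frac{N_{m,S}(x)}{N_{u,\Sigma}(x)}=\frac12\sum_{l\in W}\ln s_l+\frac12\sum_{l\in W}\frac{(m_l-u_l)^2}{s_l-1}.$$
The last sum is a $\chi^2$ variable with $|W|\le CL$ degrees of freedom. It is $O(L)$ with probability at least $1-e^{-4L}$, which gives the first condition. ■

Once its centre is roughly known, a slice has a low-degree approximation.

**Lemma 10.** *Let $N_{m,S}$ be a $\Lambda$-slice, let $\|m-\hat m\|^2=O(\Lambda)$, and let $0<\eta<1/2$. There is a polynomial $p$ of degree $O(\Lambda\ln(1/\eta))$ such that $p^2N_{\hat m,I}$ is a probability density within TV distance $\eta$ of $N_{m,S}$.*

**Proof:** Assume that $\hat m=0$ and $S=\operatorname{diag}(s_l)$. The function $g=(N_{m,S}/\gamma)^{1/2}$ is a unit vector in $L^2(\gamma)$. Let $g_n$ be its Hermite component of total degree $n$.

For $|r|<1$, Mehler's formula gives $\sum_nr^n\|g_n\|_\gamma^2=\mathrm E\,g(X)g(Y)$, where $X$ and $Y$ are $r$-correlated standard Gaussians. Integrate over the independent variables $X+Y$ and $X-Y$. With $\kappa_l=(1-s_l)/(1+s_l)$, the result is
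$$\sum_nr^n\|g_n\|_\gamma^2=\prod_l\left(\frac{1-\kappa_l^2}{1-r^2\kappa_l^2}\right)^{1/2}\exp\left(\frac{m_l^2(r-1)}{2(1+s_l)(1+r\kappa_l)}\right).\tag{2}$$
The right side is analytic for $|r|<1/\max_l|\kappa_l|$, so (2) holds throughout that disc.

Take $r=1+1/(2\Lambda)$. We have
$$\frac{1-r^2\kappa_l^2}{1-\kappa_l^2}=1-(r^2-1)\frac{(1-s_l)^2}{4s_l},$$
and by (1) the subtracted terms sum to at most $5/16$. So $r$ lies in the disc, and the square roots in (2) have product at most $(16/11)^{1/2}$. Since $\kappa_l\ge-1/5$, the exponents sum to at most $(r-1)\|m\|^2=O(1)$. Thus
$$\sum_{n>D}\|g_n\|_\gamma^2\le Cr^{-D}.$$
Let $p$ be $\sum_{n\le D}g_n$ scaled to unit norm. For $D=C\Lambda\ln(1/\eta)$ we get $\|p-g\|_\gamma\le\eta$. Cauchy–Schwarz then gives $\frac12\|p^2-g^2\|_{\gamma,1}\le\eta$. ■

### 3.2 Learning Algorithm and Analysis

The algorithm has two subroutines, neither of which calls MAP. The first finds the centres of the slices. Below, "avg" denotes a uniform average.

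```
Subroutine 1: FindCentres
Input: Λ.   Output: a list of points.
1  t ← ⌈Λ⌉;  B ← 2·3^t·exp(Λ/2);  n ← (d+1)^(Ct)
2  draw x_1..x_n and x'_1..x'_n
   for all a,b:  z_ab ← (x_a − x'_b)/√2;  ω_ab ← 1
3  while some p with degree ≤ t and ‖p‖_γ = 1 has avg ω_ab p(z_ab)² > 10B:
       T ← max{ p(z_ab)² : ω_ab > 0 }
       for all a,b:  ω_ab ← ω_ab (1 − p(z_ab)²/T)
4  for each nonzero row a: apply RobustMean, with σ² = CΛ, to the
       distribution giving x'_b weight proportional to ω_ab
5  return the list of results
```

**Lemma 11.** *FindCentres runs in time $(d+1)^{O(\Lambda)}$. For each fixed $\Lambda$-slice $N_{m,S}$ of $\mu$, with probability at least $1-e^{-\Lambda}$ its list contains a point within $C\sqrt\Lambda$ of $m$.*

**Proof:** Polynomials of degree at most $t$ form a space of dimension at most $(d+1)^t$. The test in step 3 is an eigenvalue computation on this space. Each round sets a new weight to zero, so there are at most $n^2$ rounds.

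Let $\beta=e^{-\Lambda}$. By (1), we may regard each sample as drawn from $N_{m,S}$ with probability $\beta$. Let $J$ and $J'$ index such samples in the two lists. With probability at least $1-e^{-\Lambda}$, both sets have size at least $\beta n/2$, and all $p$ of degree at most $t$ satisfy
$$\operatorname*{avg}_{J\times J'}p(z_{ab})^2\le2\|p\|^2_{N_{0,S}},\qquad \operatorname*{avg}_{J}p(x_a)^2\le2\|p\|^2_{N_{m,S}}.\tag{3}$$
To see (3), write each empirical Gram matrix in an orthonormal basis for the corresponding Gaussian. By Fact 5, every entry has variance at most $9^t(1/|J|+1/|J'|)$. Now apply Markov's inequality to the squared Frobenius error.

If $s_l$ are the eigenvalues of $S$, then (1) gives
$$\int \frac{N_{0,S}^2}{\gamma}=\prod_l\big(s_l(2-s_l)\big)^{-1/2}\le\exp\sum_l\frac{(s_l-1)^2}{s_l}\le e^\Lambda .$$
By Cauchy–Schwarz and Fact 5, the first average in (3) is therefore at most $B\|p\|_\gamma^2$.

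A round of step 3 lowers the average of $\omega$ over all pairs by more than $10B/T$. It lowers the average over $J\times J'$ by at most $B/T$. The former decreases sum to at most 1, so at termination
$$\operatorname*{avg}_{J\times J'}\omega_{ab}\ge9/10 .\tag{4}$$

For a unit vector $v$, the stopping rule and (3) give
$$\operatorname*{avg}_{a,b}\omega_{ab}\big(v\cdot(x_a-x'_b)\big)^{2t}\le(C\Lambda)^t,\qquad \operatorname*{avg}_J\big(v\cdot(x_a-m)\big)^{2t}\le(C\Lambda)^t .$$
Let $\bar\omega_b=\operatorname{avg}_{a\in J}\omega_{ab}$. Factors $1/\beta\le e^t$ can be absorbed into $(C\Lambda)^t$, so the triangle inequality yields
$$\operatorname*{avg}_b\bar\omega_b\big(v\cdot(x'_b-m)\big)^{2t}\le(C\Lambda)^t .$$
Let $P=\{b:\bar\omega_b\ge\eta_0\beta/20\}$. Then for every unit $v$,
$$\frac1n\sum_{b\in P}\big(v\cdot(x'_b-m)\big)^{2t}\le(C\Lambda)^t .\tag{5}$$

By (4), at least $4/5$ of the rows $a\in J$ have $\frac1n\sum_b\omega_{ab}\ge\beta/4$. By Markov's inequality, at least $4/5$ have $\frac1n\sum_{b\notin P}\omega_{ab}\le\eta_0\beta/4$. Fix a row with both properties.

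The distribution of this row gives $P$ probability at least $1-\eta_0$. Conditioned on $P$, its $2t$-th moments about $m$ are at most $(8/\beta)(C\Lambda)^t$ by (5). Its conditional second moments about $m$ are therefore $O(\Lambda)$, and Fact 6 applies. ■

The second subroutine fits a density. Given a finite set $\mathcal G$ of Gaussians and a degree $D$, let
$$\mathcal D=\{p^2G:\ G\in\mathcal G,\ \deg p\le D,\ \|p\|_G=1\}.$$
Let $\varphi(x)\in\mathbb R^M$ list the functions $p\sqrt G$, with one block for each $G$ in which $p$ runs over an orthonormal basis. Then $M\le|\mathcal G|(d+1)^D$.

The convex hull $\operatorname{conv}\mathcal D$ consists of the densities $\varphi^TQ\varphi$, where $Q\succeq0$ is block diagonal with trace 1. It contains the positive density $\rho=\|\varphi\|^2/M$, and each of its members is at most $M\rho$.

```
Subroutine 2: FitDensity
Input: 𝒢, D, η.   Output: a density f.
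1  draw poly(M/η) samples;  f ← ρ;  λ ← η³/(2M²)
2  while some g in 𝒟 has sample average of g/f above 1 + 4η:
       f ← (1 − λ) f + λ (ηρ + (1 − η) g)
3  return f
```

**Lemma 12.** *Let $0<\eta<1/2$, and suppose that $\mathrm{TV}(\mu,f^*)=\xi$ for some $f^*\in\operatorname{conv}\mathcal D$. FitDensity runs in time $\mathrm{poly}(d,M/\eta)$, and with probability at least $0.99$,*
$$\mathrm{TV}(\mu,f)\le\tfrac12\big(\xi+\sqrt{2\xi+5\eta}\big).$$

**Proof:** The test in step 2 is an eigenvalue computation in each block. At all times $f\in\operatorname{conv}\mathcal D$ and $f\ge\eta\rho$.

An update multiplies $f$ by $1+\lambda q$, where $-1\le q\le M/\eta$. The sample average of $q$ is at least $(1-\eta)(1+4\eta)-1\ge\eta$. Since $\ln(1+\lambda q)\ge\lambda q-\lambda^2q^2$, the sample average of $\ln(f/\rho)$ rises by at least $\lambda\eta/2$. It starts at 0 and never exceeds $\ln M$. This bounds the number of rounds.

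Consider all ratios $g/f$ with $g,f\in\operatorname{conv}\mathcal D$ and $f\ge\eta\rho$. They are bounded by $M/\eta$. Uniformly in $x$, they are $O(M^2/\eta^2)$-Lipschitz in the two matrices that define them. By a net argument and Hoeffding's inequality, with probability at least $0.99$ all their sample averages are within $\eta$ of their expectations. At termination, then,
$$\int\mu f^*/f\le1+5\eta .$$

The function $\psi=\min(\mu,f^*)$ has integral $1-\xi$, and $\psi^2\le\mu f^*$. Hence
$$\Big(\int|\psi-f|\Big)^2\le\int\frac{(\psi-f)^2}{f}\le(1+5\eta)-2(1-\xi)+1=2\xi+5\eta .$$
Since $\int|\mu-\psi|=\xi$, the lemma follows. ■

```
Algorithm 3: Learning Algorithm for Mixture of Gaussians
Input: k, α, ε.   Output: a density f.
1  L ← ln(k/αε);  η ← ε²/100;  Λ ← CL;  𝒢 ← {γ}
2  draw d²·exp(CL) samples and call MAP on each
3  for each label j that occurs often enough for Lemma 7:
       compute H_j, the estimate of Lemma 7, from the points labelled j
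       if H_j is singular, skip j
       run FindCentres(Λ) on fresh samples multiplied by H_j^(−1/2)
       for each point m returned, add to 𝒢 the Gaussian
           with mean H_j^(1/2) m and covariance H_j
4  return FitDensity(𝒢, CΛ ln(1/η), η)
```

We can now prove the main theorem, in a form that applies to every mixture.

**Theorem 13.** *Let $\mu$ be any mixture of $k$ Gaussians, and let $h$ be the total weight of its components that are not $\alpha$-visible. Algorithm 3 uses the resources stated in Theorem 1, and with probability at least $0.9$,*
$$\mathrm{TV}(\mu,f)\le\varepsilon+2\sqrt h .$$

**Proof:** Call $j$ *good* if it is $\alpha$-visible and $w_j\ge\eta/k$. The other components have total weight at most $h+\eta$.

For good $j$ we have $\mu(A_j)\ge\alpha w_j\ge e^{-4L}$. So with probability at least $0.99$, every good label occurs often enough in step 2. On $A_j$ we have $\mu\le ka_j$. The points labelled $j$ therefore have density
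$$\nu_j=\frac{\mu\,1_{A_j}}{\mu(A_j)}\le\frac{kw_jN_j}{\alpha w_j}\le e^LN_j .\tag{6}$$
With probability at least $0.99$, the conclusion of Lemma 7 holds for all good $j$. Condition on this event.

In the coordinates where $H_j=I$, Lemma 9 writes $N_j$ as a mixture of Gaussians, all but a fraction $e^{-4L}\le\eta$ of which are $\Lambda$-slices. By Lemma 11, FindCentres misses any one slice with probability at most $e^{-\Lambda}\le\eta/100$. Average over $j$ and over the slices, and apply Markov's inequality. With probability at least $0.99$, the missed slices have total weight at most $\eta$ in $\mu$.

By Lemma 10, every slice that is found is within TV distance $\eta$ of a member of $\mathcal D$. Replace it by that member, and replace all remaining parts of $\mu$ by $\rho$. This gives $f^*\in\operatorname{conv}\mathcal D$ with $\mathrm{TV}(\mu,f^*)\le h+4\eta$. Lemma 12 now yields
$$\mathrm{TV}(\mu,f)\le\tfrac12\big(\sqrt{h+4\eta}+\sqrt{2h+13\eta}\big)\le\varepsilon+2\sqrt h .$$

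Only step 2 calls MAP. Finally $|\mathcal G|\le(d+1)^{O(L)}$ and $D=O(L\ln(1/\varepsilon))$, which gives the running time. ■

**Remark 14.** The proof tolerates a noisy oracle, because the labels enter only through (6) and the label frequencies. Suppose that the oracle answers independently on each sample, with $\Pr[\text{label }j\mid x]\le K a_j(x)/\mu(x)$. Call $j$ visible if $\Pr[\text{label }j]\ge\alpha w_j$. Then Theorem 13 holds with $\max(k,K)$ in place of $k$. This covers any fixed rule that names a component of posterior probability at least $1/K$. The proof also never uses that the invisible components are Gaussian.

**Remark 15.** Visibility cannot be dropped. In the hard instances of [Diakonikolas 17a], each weighted component is at most $\mathrm{poly}(k)\,\gamma$. Adding $\gamma$ as a component of weight $1-1/\mathrm{poly}(k)$ makes MAP constant. Their $d^{\Omega(k)}$ bound then persists at accuracy $1/\mathrm{poly}(k)$.

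### 3.3 Hiding a Direction from the Oracle

Suppose that two components have log-likelihood ratio $y(1+\beta z)$, where $y$ and $z$ are coordinates and $\beta$ is small. The components differ in the direction $z$. Yet the boundary between them, wherever samples fall, is just $y=0$. We build a whole mixture from such boundaries.

**Proof of Theorem 2:** Set
$$R^2=8r\ln d,\qquad b=\frac1R,\qquad \beta=\frac1{4R^2},\qquad\theta=\frac{\beta b}{8\sqrt r},\qquad\sigma^2=1-\theta^2 .$$

*The hidden distribution.* Let $t_p$ and $\pi_p$, for $1\le p\le r$, be the nodes and weights of Gauss–Hermite quadrature for $\gamma$. The nodes are the zeros of the monic Hermite polynomial $He_r$, and the rule is exact up to degree $2r-1$. We use the standard bounds that $|t_p|\le2\sqrt r$ and that all weights and node gaps are at least $r^{-Cr}$ [Szegő 75]. Define
$$P=\sum_p\pi_pN_{\theta t_p,\sigma^2},\qquad\psi=P/\gamma-1 .$$

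The normalized Hermite coefficient of $\psi$ of degree $l\ge1$ is $\theta^l\sum_p\pi_pHe_l(t_p)/\sqrt{l!}$. It vanishes for $l<2r$. Applying the quadrature rule to $He_r^2-He_{2r}$ shows that $\sum_p\pi_pHe_{2r}(t_p)=-r!$. So $\|\psi\|_\gamma\ge(\theta^2/2)^r$.

Also $\|\psi\|_{\gamma,4}\le C$, because $|\theta t_p|\le1$ and $\frac12\le\sigma^2\le1$. By Hölder's inequality,
$$2\,\mathrm{TV}(P,\gamma)=\|\psi\|_{\gamma,1}\ge\|\psi\|_\gamma^3\big/\|\psi\|_{\gamma,4}^2\ge(\ln d)^{-Cr}.\tag{7}$$

*The mixture.* Let $h_p=\theta t_p/\sigma^2$, so that $|h_p/\beta|\le b/2$. Let
$$\Delta_p=\frac{\min_q\pi_q}{2R}\cdot\frac{e^{\sigma^2h_p^2/2}}{\pi_p}\le\frac1R .$$

Divide the plane into strips by walls at $y_1=\pm b,\pm3b,\dots$. In the central strip place $r$ rows of *sites*, where row $p$ is $\{h_p/\beta\}\times\Delta_p\mathbb Z$. Fill the other strips by repeated reflection in the walls. Extend the function $\beta y_1$ from the central strip by the same reflections, to obtain a continuous zigzag.

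For a site $s$, let $H_s$ be the affine function that agrees with the zigzag on the strip of $s$. If $s$ is an image of a site in row $p$, then $H_s(y)=h_p\pm\beta(y_1-s_1)$. For $y\in\mathbb R^2$ and $z\in\mathbb R$, put
$$a_s(y,z)=\exp\Big(-\frac{\|y\|^2}{2R^2}-\frac{\|y-s\|^2}2-\frac{(\sigma^{-2}+\beta^2)z^2}2+zH_s(y)\Big).\tag{8}$$

Keep the strips that meet $\{|y_1|\le R^2\}$, and in them keep the sites with $|s_2|\le R^2$. At most $(\ln d)^{Cr}$ sites remain. For each of them, $a_s$ is a multiple of a Gaussian density in $(y-s,z)$ with bounded mean and with covariance between $I/2$ and $2I$.

Write $x=(y,x')\in\mathbb R^2\times\mathbb R^{d-2}$. For a unit vector $v\in\mathbb R^{d-2}$, set $z=v\cdot x'$, multiply each $a_s$ by the standard Gaussian density on $v^\perp$, and normalize the sum. Call this mixture $\mu_v$. Define $\mu_0$ in the same way, with the last two terms of the exponent in (8) replaced by $-z^2/2$.

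*Its density.* For $\delta\le4/R$ and any real $u$, Poisson summation gives
$$\delta\sum_{l\in\mathbb Z}e^{-(u-l\delta)^2/2}=\sqrt{2\pi}\,\big(1+O(e^{-R^2})\big).$$
The images of row $p$ form two translates of $4b\mathbb Z\times\Delta_p\mathbb Z$, one for each slope. Completing the square in $y_1-s_1$ cancels the term $-\beta^2z^2/2$ in (8). So, up to a factor $1+O(e^{-R^2})$, the sum of $a_s$ over all sites is proportional to
$$e^{-\|y\|^2/2R^2}\sum_p\Delta_p^{-1}e^{-z^2/2\sigma^2+zh_p}\ \propto\ N_{0,R^2I}(y)\,P(z).$$

On the box $\|y\|_\infty\le R^2/2$, $|z|\le R$, the discarded sites contribute a fraction $O(e^{-R^2})$ of the sum. The complement of the box has probability $O(e^{-R^2/8})=O(d^{-r})$.

Let $Q_0=N_{0,R^2I}\otimes\gamma$, $\psi_v(x)=\psi(v\cdot x')$ and $Q_v=(1+\psi_v)Q_0$. We have shown that $\mathrm{TV}(\mu_v,Q_v)=O(d^{-r})$. Likewise $\mathrm{TV}(\mu_0,Q_0)=O(d^{-r})$. By (7), if the constant in the theorem is large enough, then
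$$\mathrm{TV}(\mu_v,\mu_0)>2\varepsilon .\tag{9}$$

*Its oracle.* Let $y$ lie in the interior of a kept strip, let $|z|\le R$, and let $s$ be a kept site in another strip. Reflect $s$ in the wall $y_1=\ell$ of its strip that faces $y$. The image $s'$ is also kept. Since $|s_1-\ell|\ge b/2$ and $|H_s(y)-H_{s'}(y)|=2\beta|y_1-\ell|$, we have
$$\ln a_{s'}-\ln a_s\ge|y_1-\ell|\,(b-2\beta R)>0 .$$

So the winning site lies in the strip of $y$. All sites there share the same $H_s$, so the winner is the one nearest to $y$. Call it $\lambda(y)$. It does not depend on $x'$ or $v$, and it is the winner for $\mu_0$ as well.

The sites are at distance at least $(\ln d)^{-Cr}$ from each other and from the walls. The cell of $s$ therefore contains all points with $\|y-s\|<\frac12(\ln d)^{-Cr}$ and $|z|\le1$. Hence all these mixtures are $\alpha$-visible.

*The queries.* Choose $\lfloor d^{r/2}\rfloor$ unit vectors $v$ with pairwise inner products at most $d^{-1/4}$ in absolute value. A random choice works. By the Hermite expansion of $\psi$, in $L^2(Q_0)$ we have
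$$|\langle\psi_v,\psi_{v'}\rangle|\le C|v\cdot v'|^{2r}.$$
The Gram matrix of the $\psi_v$ thus has bounded absolute row sums. Consequently $\sum_v\langle G,\psi_v\rangle^2\le C$ whenever $|G|\le1$.

Answer each query $g$ with $\mathrm E_{Q_0}G$, where $G(x)=g(x,\lambda(y))$. At tolerance $d^{-r/8}$, this answer is valid for $\mu_0$, and it is valid for all but $Cd^{r/4}$ of the $\mu_v$. A whole run of $d^{r/8}$ queries is therefore valid for all but a fraction $O(d^{-r/8})$ of the $\mu_v$.

On these answers, a successful learner's output would be within $\varepsilon$ of $\mu_0$ with probability at least $2/3$. For random $v$, it would also be within $\varepsilon$ of $\mu_v$ with probability at least $2/3-o(1)$. This contradicts (9). ■

### 3.4 Separation Needed for the Parameters

Rescaling a family of linear functions does not change which one is largest. We combine two families that have nearly the same moments, and then exchange their scales.

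**Proof of Theorem 3:** For large $N$, choose $N$ unit vectors in dimension $d=O(\ln N)$ whose pairwise inner products are at most $1/100$ in absolute value. Let $T=\lfloor c_1\ln N\rfloor$, where the absolute constant $c_1$ is small enough that $\binom{d+T}T\le\sqrt N$.

For each subset of these vectors, record the sums over the subset of all monomials of degree at most $T$, to precision $\delta=\exp(-N^{1/4})$. There are $2^{o(N)}$ possible records, while a Hamming ball of radius $N/4$ contains at most $2^{0.82N}$ subsets. So two subsets with the same record differ in more than $N/4$ elements.

Remove their intersection to get disjoint sets $U$ and $V$. The monomial of degree 0 shows that they have the same size $n>N/8$. Let $k=n^2$ and $\rho^2=\zeta T$, where $\zeta>0$ is a small constant. For $X\in\{U,V\}$ and $\lambda\in\{1,2\}$, put
$$Z_X^\lambda(x)=\frac1n\sum_{u\in X}e^{\lambda\rho\,u\cdot x-\lambda^2\rho^2/2}.$$
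The two mixtures are
$$\mu\propto\gamma Z_U^1Z_V^2,\qquad\mu'\propto\gamma Z_U^2Z_V^1 .$$

Component $(u,v)\in U\times V$ has covariance $I$. Its mean is $\rho(u+2v)$ in $\mu$ and $\rho(2u+v)$ in $\mu'$. In both mixtures its weight is proportional to $e^{2\rho^2u\cdot v}$, and so is at least $e^{-\rho^2/25}/k\ge k^{-2}$. In both,
$$\mathrm{MAP}(x)=\Big(\operatorname*{argmax}_{u\in U}u\cdot x,\ \operatorname*{argmax}_{v\in V}v\cdot x\Big).$$
Any four of the vectors have Gram matrix at least $0.97I$. So the $2k$ means are at pairwise distance at least $\rho\ge c\sqrt{\zeta\ln k}$.

To check visibility, let $m'=1.5\sqrt{\ln n}\,(u+v)$ and $g\sim\gamma$. At $m'$, the vectors $u$ and $v$ lead their competitors by at least $1.455\sqrt{\ln n}$. With probability $1-o(1)$, every vector in $U\cup V$ has inner product at most $1.43\sqrt{\ln n}$ with $g$, and $u\cdot g,\ v\cdot g\ge-0.02\sqrt{\ln n}$. Thus $N_{m',I}(A_{(u,v)})\ge1/2$.

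In either mixture, the mean $m$ of component $(u,v)$ satisfies $\|m-m'\|^2\le2.3\ln k$. With $\Phi$ the standard normal cdf, the Neyman–Pearson lemma gives
$$N_{m,I}(A_{(u,v)})\ge\Phi(-\|m-m'\|)\ge k^{-2}.$$

It remains to bound the distance between the mixtures. Let $E_t$ be the difference between the averages of $u^{\otimes t}$ over $U$ and over $V$. Then $\|E_t\|^2\le d^t\delta^2$ for $t\le T$, and $\|E_t\|^2\le4$ for all $t$. Hence
$$\|Z_U^\lambda-Z_V^\lambda\|_\gamma^2=\sum_t\frac{(\lambda\rho)^{2t}}{t!}\|E_t\|^2\le e^{4\rho^2d}\delta^2+4(4e\zeta)^T\le5(4e\zeta)^T$$
for large $N$. Also $\|Z_X^\lambda\|_\gamma\le e^{2\rho^2}$, and the common normalizing constant is at least $e^{-\rho^2}$. By Cauchy–Schwarz,
$$\mathrm{TV}(\mu,\mu')\le3e^{3\zeta T}(4e\zeta)^{T/2}.$$
For small enough $\zeta$, this is below any prescribed power of $1/k$. ■

**Proof of Theorem 4:** We obtain rough estimates from the labels and refine them by EM on unlabeled data. Refinements of this kind are known for spherical Gaussians [Regev 17, Kwon 20]. For a weighted Gaussian $b=\hat wN_{\hat u,\hat\Sigma}$, define
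$$d_i(b)=|\hat w/w_i-1|+\|\Sigma_i^{-1/2}(\hat u-u_i)\|+\|\Sigma_i^{-1/2}\hat\Sigma\Sigma_i^{-1/2}-I\|_F .$$

We use two published results:

- If $\mathrm{TV}(N_{\hat u,\hat\Sigma},N_i)<1/600$, then each of the last two terms is at most 200 times this distance [Arbas 23, Theorem 1.8].
- Given $\tilde O(d^2\ln^5(1/\delta)/\eta^2)$ samples from a distribution within TV distance $\eta$ of a Gaussian, one can learn that Gaussian to TV distance $O(\eta\ln^{3/2}(1/\eta))$ in polynomial time, with probability $1-\delta$ [Diakonikolas 16, Theorem 1.2].

The oracle errs with probability at most
$$\sum_{i<j}\int\min(a_i,a_j)\le kc_0w^2\le c_0w .$$
So label $i$ has probability $(1\pm c_0)w_i$, and the points with this label have a law within TV distance $c_0$ of $N_i$. For small $c_0$, the two results and the label frequencies give estimates $b_i$ for which $D=\max_id_i(b_i)$ is below a small constant of our choice. This takes the stated number of calls.

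An EM step sets $\hat p_i=b_i/\sum_jb_j$. It replaces $b_i$ by the weighted Gaussian with the mass, mean and covariance of $\hat p_i\mu$.

Let $\delta_i=\ln(b_i/a_i)$. This is a quadratic polynomial, and computing its mean and variance gives $\|\delta_i\|_{N_i}\le CD$. We have
$$\hat p_i\mu-a_i=\sum_{j\ne i}(a_j\hat p_i-a_i\hat p_j).$$
The two terms in each difference have ratio $e^{\delta_i-\delta_j}$, and the smaller is at most $\min(a_i,a_j)$. Therefore
$$|\hat p_i\mu-a_i|\le\sum_{j\ne i}(w_i+w_j)\min(N_i,N_j)\big(e^{|\delta_i|+|\delta_j|}-1\big).$$

The measure $\min(N_i,N_j)$ is dominated by both Gaussians. By Fact 5, the last factor has $L^4$ norm at most $\sum_{n\ge1}(CnD)^n/n!=O(D)$ under this measure. Apply Hölder's inequality with exponents $2,4,4$, and use $\sum_j(w_i+w_j)w\le2w_i$. For every function $q$ we get
$$\int|q|\,|\hat p_i\mu-a_i|\le C\sqrt{c_0}\,D\,w_i\,\|q\|_{N_i,4}.\tag{10}$$

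For quadratic $q$ we have $\|q\|_{N_i,4}\le3\|q\|_{N_i}$. In coordinates where $N_i=\gamma$, apply (10) to $1$, to $v\cdot x$ with $\|v\|=1$, and to $x^TBx-\operatorname{tr}B$ with $\|B\|_F=1$. This bounds the errors in the mass, the mean and the covariance. The new value of $D$ is thus at most $C\sqrt{c_0}D\le D/2$.

In the actual algorithm, each step uses $n$ fresh samples. Applying (10) to $q^2$ gives $\int q^2\hat p_i\mu\le Cw_i\|q\|^2_{N_i}$ for quadratic $q$. Over an orthonormal basis of quadratics, the total squared sampling error therefore has expectation at most $Cd^2w_i/n$.

With $n=\mathrm{poly}(d,1/w,1/\varepsilon)$, Markov's inequality and a union bound show that sampling adds at most $c\varepsilon$ to $D$ in each of $O(\ln(1/\varepsilon))$ steps. At the end $D\le3c\varepsilon$, and Pinsker's inequality gives the claimed TV bound. ■

## 4 Conclusion

The maximum-a-posteriori oracle does not reduce the order of the separation needed to recover the parameters of a Gaussian mixture in the worst case. Its advantage is computational. If it is right on an inverse polynomial fraction of each component, the density of an arbitrary mixture can be learned in quasi-polynomial time, and statistical query algorithms cannot do this in polynomial time.

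Three questions remain. The exponents in Theorems 1 and 2 differ by roughly a logarithmic factor. Theorem 2 needs $\varepsilon\to0$, so polynomial time may be possible at constant accuracy. Finally, we do not know whether a mixture of $k$ Gaussians can be output within the same time.
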